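# Spectral Resonance on Arbitrary Graphs: The Exact Threshold and a Model-Free Algorithm That Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph and its node features can jointly reveal labels that neither reveals alone. Sharp results on this effect assume a specific random graph model. We remove that assumption. For an arbitrary graph with any number of classes and Gaussian mixture features, we define a *resonance number*. We prove that some polynomial in the graph and feature matrices has an informative outlier if and only if this number exceeds one. A single polynomial-time algorithm, given no labels and no graph model, recovers the classes weakly throughout this regime. On sparse graphs where all label directions resonate, it also matches the accuracy of message passing that knows the true model. As a special case, it reaches the Kesten–Stigum threshold of the sparse contextual block model with any number of communities.

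## 1 Introduction

Node classification draws on two noisy sources of information, the edges and the features. Linkerhägner, Shi and Dokmanić (2025) proposed to let each source clean the other. Their joint denoising and rewiring method (JDR) aligns the leading eigenspaces of the two, a state they call *spectral resonance*.

Their motivation was a gap between theory and practice. In the contextual stochastic block model (cSBM), the benchmark is approximate message passing combined with belief propagation (AMP-BP). It needs the law of the graph, which is unknown for real networks. JDR needs no model and approaches AMP-BP in experiments. Its guarantee, however, covers one small step, two classes and a Gaussian surrogate for the graph. It also requires each source to be above its own spectral threshold.

This leaves a basic question: *on an arbitrary graph, when do edges and features resonate, and what is lost by not knowing the graph model?* We prove three results.

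1. **An exact threshold for every graph.** One number decides whether any spectral combination of graph and features has an informative outlier. One model-free algorithm succeeds whenever this number exceeds one (Theorem 1).
2. **No loss from not knowing the model.** On sparse graphs where all label directions resonate, the algorithm attains the overlap of oracle message passing. Outside a countable set of aspect ratios, no message-passing network with vanishing side information does better (Theorem 2).
3. **Many communities.** In the general sparse cSBM the threshold is $\lambda_{\max}(\Lambda\otimes\Lambda+H\otimes H/\gamma)=1$, where $\Lambda$ and $H$ are the signal matrices of the graph and the features (Corollary 3).

The graph may be deterministic, heterophilic, or full of short cycles.

## 2 Joint Denoising and Rewiring without a Graph Model

### 2.1 Preliminaries

**Features.** We consider a sequence of graphs on $N$ nodes with $k$ classes. Class $c$ has a fixed code $\theta_c\in\mathbb R^r$, where $r\le k$. Row $y_i$ of $Y\in\mathbb R^{N\times r}$ is the code of node $i$, and $Y^TY/N$ has a positive definite limit. The features are
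$$X=\frac{YU^T}{\sqrt{NF}}+W\in\mathbb R^{N\times F},\qquad N/F\to\gamma\in(0,\infty).\tag{1}$$
The entries of $U\in\mathbb R^{F\times r}$ are i.i.d. $\mathcal N(0,1)$ and those of $W$ are i.i.d. $\mathcal N(0,1/F)$. These matrices are independent of each other and of the labeled graph. The usual cSBM features correspond to $r=1$ and $\theta_\pm=\pm\sqrt\mu$.

The *overlap* of a subspace $\mathcal V$ with orthogonal projector $\Pi_{\mathcal V}$ is $\mathrm{ov}(\mathcal V)=\|\Pi_{\mathcal V}Y\|_F^2/N$. *Weak recovery* means finding a subspace of dimension at most $k$ whose overlap is bounded away from zero.

**Filters.** Fix countably many $N\times N$ matrices, each computable from the graph in time $O(N^3)$ and bounded in norm uniformly in $N$. A *filter* is a fixed real polynomial in these matrices and their transposes. We assume that
$$\tau(K)=\lim \tfrac1N\operatorname{Tr}K,\qquad M(K)=\lim\tfrac1N Y^TKY$$
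exist for every filter $K$. This always holds along a subsequence, so it imposes no structure on the graph.

We treat the labeled graphs as deterministic. Random graphs with deterministic limits in probability are covered by conditioning along almost surely convergent subsequences.

**Local filters.** For sparse graphs there is a canonical choice. Given $R$, mark each node with $\min(\text{degree},R+1)$ and delete all edges at nodes of degree above $R$. The *$R$-ball* of $i$ is its marked radius-$R$ neighborhood in the resulting graph.

A filter $K$ is *local* if, for some $R$, the entry $K_{ij}$ vanishes for $j$ outside the $R$-ball of $i$ and otherwise depends only on the isomorphism class of that ball with $i,j$ distinguished. Local filters are closed under sums, products and transposition. The graphs *converge locally* if the frequency of every labeled $R$-ball converges.

**Spectral methods.** Let $\mathcal P$ be the set of real polynomials in the filters and $XX^T$. It contains rewired graphs such as $A+\eta XX^T$, and Gram matrices $KXX^TK^T$ of convolved features. For symmetric $P\in\mathcal P$ with eigenpairs $(x_i,v_i)$, put
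$$\omega_P=\lim\frac1N\sum_i\delta_{x_i},\qquad \nu_P=\lim\frac1N\sum_i\|Y^Tv_i\|^2\delta_{x_i}.$$
Both weak limits exist in probability (Appendix A.1). We say that $P$ has an *informative outlier* if $\nu_P$ has mass outside the support of $\omega_P$.

### 2.2 Motivation via the contextual stochastic block model

In the two-class cSBM, let $K_\ell$ be the indicator matrix of pairs at distance $\ell$, scaled so that $\tau(K_\ell^2)=1$. These matrices are orthonormal and $M(K_\ell)=\mu\lambda^\ell$, where $\lambda$ is the signal-to-noise ratio of the graph. For $|\lambda|<1$, the known threshold $\lambda^2+\mu^2/\gamma>1$ is therefore equivalent to
$$\gamma^{-1}\sum_{\ell\ge0}M(K_\ell)^2>1.$$
This form no longer refers to the block model, which suggests the following definition.

**Definition 1.** A finite family $\mathcal E=(K_e)$ of filters is *admissible* if its Gram matrix satisfies $(\tau(K_e^TK_f))_{e,f}\preceq I$. Write $M_e=M(K_e)$ and $\mathcal K_{\mathcal E}(Q)=\sum_eM_eQM_e^T$. The *resonance number* is
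$$\mathrm{Res}=\frac1\gamma\,\sup_{\mathcal E\text{ admissible}}\operatorname{spr}(\mathcal K_{\mathcal E})\in(0,\infty],\tag{2}$$
where spr is the spectral radius. A nonzero $Q\succeq0$ is *resonant* if $\mathcal K_{\mathcal E}(Q)\succeq\rho Q$ for some admissible $\mathcal E$ and some $\rho>\gamma$. Resonance is *full* if some $Q\succ0$ is resonant.

*Remark.* By the Perron–Frobenius theorem for completely positive maps, a resonant $Q$ exists exactly when $\mathrm{Res}>1$. Resonance is then automatically full in three cases:

- $r=1$;
- all $M(K)$ are scalar, as in symmetric $k$-class models;
- the $M(K)$ have no common nontrivial invariant subspace.

For the last case, enlarge $\mathcal E$ until the $M_e$ span all $M(K)$. Then $\sum_{j\le r}\mathcal K_{\mathcal E}^j(Q)$ is resonant and has invariant range.

### 2.3 Algorithm

The algorithm receives the graph, $X$ and $k$. It sets aside $\lceil\sqrt F\rceil$ feature columns $X_{\rm val}$ and rescales both parts to the form (1). We still write $X$ for the larger part.

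**Step 1: Rewiring.** Form a symmetric $P\in\mathcal P$ and compute its $L$ leading eigenvectors $V_L$.

**Step 2: Initialization.** Set $b^0=\sqrt N\,V_LC$ and $z^0=\sqrt N\,V_LC'$, where $C,C'$ have at most $k$ columns.

**Step 3: Denoising.** For $t=0,\dots,J$ compute
$$m^t=f_t(b^t),\qquad z^{t+1}=XX^Tm^t-z^tD_t,\qquad b^{t+1}=z^{t+1}-m^t.\tag{3}$$
Let $\mathcal V$ be the column span of $m^J$.

**Step 4: Alignment.** Choose the hyperparameters $(P,L,C,C',J,(f_t),(D_t))$ that maximize
$$\|\Pi_{\mathcal V}X_{\rm val}\|_F^2-\dim\mathcal V.$$

All coefficients are rational. Each $f_t$ is the identity, or computes row $i$ from the rows in the $R$-ball of $i$ by a rational piecewise linear function, averaged over the automorphisms of the ball. There are countably many settings. The algorithm tries the first $\lceil\log N\rceil$ in a fixed enumeration and stops each after $N^4$ arithmetic operations. Held-out features thus take the place of the validation labels used by JDR.

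**The resonance threshold.**

**Theorem 1.** *For every sequence of labeled graphs and filters as in Section 2.1:*

*(a) If $\mathrm{Res}>1$, there is $c>0$ such that the algorithm returns overlap at least $c$ with probability tending to one.*

*(b) Some symmetric $P\in\mathcal P$ has an informative outlier if and only if $\mathrm{Res}>1$.*

*(c) If $\mathrm{Res}<1$, then for every symmetric $P\in\mathcal P$ and every Borel set $E$,*
$$\nu_P(E)\le r\sqrt{\frac{\gamma\,\mathrm{Res}}{1-\mathrm{Res}}}\;\sqrt{\omega_P(E)}.$$

Below the threshold, a spectral window that holds a fraction $\varepsilon$ of the eigenvalues therefore holds only $O(\sqrt\varepsilon)$ of the label energy, however $P$ is designed.

**Optimal accuracy.** Now let the graphs converge locally, and use local filters. Suppose each node $j$ is observed through $S^{1/2}y_j+g_j$, where $S\succeq0$ and the $g_j$ are independent standard Gaussian vectors. For a uniform node $o$, let $\hat y_o$ be the posterior mean of $y_o$ given its $R$-ball and the observations in it, under the limiting law of labeled balls. Define
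$$\Phi_R(S)=\mathbb E\,\hat y_o\hat y_o^T,\qquad \Phi=\lim_{R\to\infty}\Phi_R,\qquad \Gamma(S)=\gamma^{-1}\Phi(S)\,(I+\Phi(S))^{-1},$$
$$q_*(\gamma)=\lim_{\varepsilon\downarrow0}\ \sup_t\ \operatorname{Tr}\Phi\big(\Gamma^t(\varepsilon I)\big).$$
This is the overlap of AMP that uses the true local posterior means and starts from an infinitesimal hint. In the cSBM these means are computed by belief propagation, so $q_*$ is the idealized AMP-BP benchmark.

For the converse we define a class of competitors. A *local map* computes row $i$ from the $R$-ball of $i$ and the rows in it, invariantly under isomorphism and with bounded first and second derivatives. A *network with hint $\delta$* starts from the node vectors $\sqrt\delta\,Y+G$, with $G$ an independent standard Gaussian matrix. For a fixed number of rounds it alternates two operations:

- It applies a local map to all node vectors so far and multiplies by $X^T$, which gives new feature vectors.
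- It applies an equally smooth row-wise map to all feature vectors so far and multiplies by $X$, which gives new node vectors.

It outputs the span of a final local map $m$ for which $m^Tm/N$ has a positive definite limit. Its maps may depend on the true model, but not on $N$.

**Theorem 2.** *Suppose that the graphs converge locally and resonance is full.*

*(a) The algorithm returns overlap at least $q_*(\gamma)-o_P(1)$.*

*(b) Suppose that the monotone function $q_*$ is continuous at $\gamma$. For every $\eta>0$ there is $\delta>0$ such that every network with hint $\delta$ has overlap at most $q_*(\gamma)+\eta+o_P(1)$.*

The proofs are in Appendix A. The main idea is to analyze a linear iteration started at the true labels. Above the threshold it preserves the signal, while its noise part contracts in operator norm. Its output therefore lies near a computable subspace of bounded dimension, where it can be guessed.

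## 3 Examples

### 3.1 Two classes on an arbitrary weighted graph

Let $r=1$ and $\theta_\pm=\pm\sqrt\mu$. Let the filters be the polynomials in a symmetric matrix $A$ of bounded norm. Write $\omega=\omega_A$ and $\nu=\nu_A/\mu$. The supremum in (2) is $\mu^2$ times the squared norm of the functional $p\mapsto\int p\,d\nu$ on $L^2(\omega)$. Hence
$$\mathrm{Res}=\frac{\mu^2}{\gamma}\int\Big(\frac{d\nu}{d\omega}\Big)^2d\omega=\frac{\mu^2}\gamma\big(1+\chi^2(\nu\,\|\,\omega)\big),$$
with value $\infty$ if $\nu\not\ll\omega$. Any uneven distribution of label energy over the graph spectrum lowers the threshold. No leading eigenvector needs to be informative, and homophily plays no special role.

For the spiked Gaussian graph analyzed by Linkerhägner et al., $d\nu/d\omega=(1-\lambda x+\lambda^2)^{-1}$ when $|\lambda|<1$. This gives the condition $\lambda^2+\mu^2/\gamma>1$. Their Proposition 1 requires both $\lambda>1$ and $\mu^2/\gamma>1$.

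### 3.2 The sparse cSBM with many communities

Draw the classes independently from a positive probability vector $\pi$. Connect nodes of classes $c,c'$ independently with probability $\Omega_{cc'}/N$. As usual, assume $\Omega\pi=d\mathbf 1$ with $d>0$, so that degrees carry no class information. Let $\Theta$ have rows $\theta_c$, with $\Theta^T\pi=0$. Put
$$\Delta=\operatorname{diag}(\pi)^{1/2},\qquad \Lambda=\frac{\Delta(\Omega-d\mathbf 1\mathbf 1^T)\Delta}{\sqrt d},\qquad H=\Delta\Theta\Theta^T\Delta.$$

**Corollary 3.** *Suppose that $\|\Lambda\|<1$ or $r=k-1$. With local filters, $\mathrm{Res}>1$ if and only if*
$$\lambda_{\max}\big(\Lambda\otimes\Lambda+\gamma^{-1}H\otimes H\big)>1.$$
*Under this condition the algorithm achieves weak recovery without knowing $\pi$, $\Omega$ or $\Theta$.*

The matrices $\Lambda$ and $H$ need not commute, and $\Lambda$ may have eigenvalues of both signs.

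## 4 Relation to Prior Work

**Contextual block models.** Deshpande et al. (2018) predicted the two-class sparse threshold, and Lu and Sen (2023) proved it. Gong, Huang and Li (2026) give efficient algorithms for two-class multilayer models. Duranthon and Zdeborová (2023) derive AMP-BP, including a version for many communities, and conjecture its optimality. Without features, Abbe and Sandon (2018) reach the Kesten–Stigum threshold of the general block model. All of these works use a specific graph law. We know of no earlier proof of Corollary 3 for $k>2$.

**Spectral methods for several views.** Yang, Sen and Lu (2026) and Du, Hu and Lepsveridze (2026) find sharp spectral transitions in Gaussian multi-view models. The latter also give parameter-free procedures. Here one view is arbitrary, and the converse covers all polynomials at once.

**Structured and unknown priors.** Aubin et al. (2019) combine the data matrix with the covariance of a known generative prior. Their method is the closest antecedent of Section 3.1. Zhong, Su and Fan (2022) learn an i.i.d. prior inside AMP above the PCA threshold. Ma, Zhu and Baron (2016) use universal denoisers in compressed sensing.

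**Proof techniques.** Lemma 1(iii) is an inequality in the style of Haagerup (1979). Lemma 1(ii) parallels the conditional freeness studied by Cébron and Gilliers (2022). Analyzing a spectral start through an oracle linear iteration is an idea of Mondelli and Venkataramanan (2021). The reduction in Theorem 2(b) follows Celentano, Montanari and Wu (2020) and Montanari and Wu (2022).

## 5 Conclusion and Limitations

Spectral resonance has an exact threshold on every graph, and reaching it requires neither labels nor a graph model. Under full resonance on sparse graphs, the same is true of the accuracy of oracle message passing.

The features must follow (1). The converses concern polynomials and message-passing networks, and they are not information-theoretic. If only some label directions resonate, we prove weak recovery but not optimal accuracy. Finally, the hyperparameter search may need very large $N$ before it reaches a good setting, so it is not a practical replacement for JDR.

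## A Appendix

**Notation.** Limits are in probability as $N\to\infty$, with all other parameters fixed. For $P\in\mathcal P$, let $P^\circ$ be the same polynomial with $W$ in place of $X$. Both have bounded norm with probability tending to one, and $P-P^\circ$ has bounded rank.

### A.1 Non-backtracking words

Given filters $K_1,\dots,K_{n+1}$, set $Z_0=0$, $B_0=I$ and
$$Z_j=XX^TK_jB_{j-1}-\gamma\tau(K_j)Z_{j-1},\qquad B_j=Z_j-K_jB_{j-1}.\tag{4}$$
Write $B[K_1,\dots,K_n]=B_n$, and call $K_{n+1}B_n$ a *word of length $n$*.

A word is multilinear in its filters. It equals $K_{n+1}XX^TK_n\cdots XX^TK_1$ plus terms with fewer factors $XX^T$. Hence words span $\mathcal P$. The next lemma therefore extends $\tau$ and $M$ to $\mathcal P$, and gives the existence of $\omega_P$ and $\nu_P$ by convergence of moments.

**Lemma 1.** *Let $P,P'$ be words of lengths $n,n'$ in filters $(K_j)$ and $(K'_j)$.*

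*(i) $\tau(P^TP')=\mathbf 1_{n=n'}\,\gamma^n\prod_{j=1}^{n+1}\tau(K_j^TK_j')$.*

*(ii) $M(P)=M(K_{n+1})\cdots M(K_1)$.*

*(iii) For each admissible $\mathcal E$ there is $C_0$ such that, for all $n\ge1$ and $c\in\mathbb R^{\mathcal E^n}$,*
$$\Big\|\sum_{e_1,\dots,e_n} c_{e_1\dots e_n}B^\circ[K_{e_1},\dots,K_{e_n}]\Big\|\le C_0\,n\,\gamma^{n/2}\|c\|_2+o_P(1).$$

*Proof.* We use two published facts. Let $O$ be a normalized GOE matrix and $\mathbf D$ a finite family of deterministic matrices of bounded norm. Let $s$ be a semicircular element free from the matrix algebra, and let $g$ be a fixed $*$-polynomial.

- The normalized traces of $g(O,\mathbf D)$ and $g(s,\mathbf D)$ differ by $o_P(1)$ (Anderson et al., 2010, Section 5.4).
- $\|g(O,\mathbf D)\|\le\|g(s,\mathbf D)\|+o_P(1)$. This is the spectral inclusion theorem for GOE and deterministic matrices of Fan, Sun and Wang (2021), applied to $g^*g$.

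*The free model.* Condition on $U$. Let $\mathcal B$ be the algebra of $(N+F)\times(N+F)$ matrices, with normalized trace tr. Let $p,p'$ project onto the node and feature coordinates, and put $\kappa^2=(N+F)/F$. We may take $W=\kappa\,pOp'$.

Let $\mathcal B$ act on the first tensor factor of $\bigoplus_{j\ge1}L^2(\mathcal B)^{\otimes j}$, and put $\ell\xi=1\otimes\xi$. Then $\ell^*D\ell=\operatorname{tr}D$ for $D\in\mathcal B$, and $\ell^*$ kills the first summand. In the state given by $1\in L^2(\mathcal B)$, the operator $s=\ell+\ell^*$ is semicircular and free from $\mathcal B$.

The free copy of $W$ is thus $\mathsf w=\ell_1+\ell_2^*$, where $\ell_1=\kappa\,p\ell p'$ and $\ell_2=\kappa\,p'\ell p$. These operators satisfy
$$\ell_1^*K\ell_1=(\gamma\tau(K)+o(1))\,p',\qquad \ell_2^*\ell_2=p.\tag{5}$$
Call $\ell_1,\ell_2$ creations and their adjoints annihilations.

Rewrite (4) as $Z_j=XR_j$, where $R_0=0$ and
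$$R_j=X^TK_jB_{j-1}-\gamma\tau(K_j)R_{j-1},\qquad B_j=XR_j-K_jB_{j-1}.\tag{6}$$
Substitute $\mathsf w$ for $X$. By (5), each subtraction in (6) removes the terms in which the new annihilation meets a creation on its right. By induction, $B_n$ is then, up to $o(1)$, a sum of $2n+1$ terms. Each term is obtained from
$$\mathsf w\mathsf w^*K_n\cdots\mathsf w\mathsf w^*K_1$$
by choosing a cut. To the left of the cut, each $\mathsf w$ or $\mathsf w^*$ is replaced by its creation part. To the right, it is replaced by its annihilation part.

(i) Replacing $X$ by $W$ does not change limiting traces. On the vector $1$, only the term consisting entirely of creations survives, and it lies in the summand $j=2n+1$. Words of different lengths are therefore orthogonal. For equal lengths, apply (5) repeatedly.

(ii) Let $\Xi=YU^T/\sqrt{NF}$, and substitute $\mathsf w+\Xi$ for $X$. If $D\in\mathcal B$ has bounded rank and norm, then $\|D\ell_i\|$ and $\|\ell_i^*D\|$ are $O(N^{-1/2})$. Let $\Pi$ project onto the range of $Y$. Induction with (5) and (6) gives
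$$R_j\Pi=(\ell_2+\Xi^T)K_jB_{j-1}\Pi+o(1),\qquad B_j\Pi=(\ell_1+\Xi)R_j\Pi+o(1).$$
Multiplying on the left by $\Pi K_{n+1}$ removes the creations one at a time. Hence
$$\big\|\Pi K_{n+1}\big(B_n-\Xi\Xi^TK_n\cdots\Xi\Xi^TK_1\big)\Pi\big\|\to0$$
in the free model, and so also for the random matrices. Finally, $\Xi\Xi^T=YY^T/N+o_P(1)$ in norm.

(iii) Fix a cut. All filters but at most one occur in a block $K_e\ell_1$ to the left of the cut or a block $\ell_1^*K_e$ to its right. Let $e'$ and $e''$ be the index strings of these two groups, of lengths $n'$ and $n''$. Then $n'+n''\in\{n-1,n\}$.

After summing over the coefficients, the term has the form
$$\sum_{e',e''}V_{e'}\,C_{e'e''}\,(V'_{e''})^*.$$
Here $C_{e'e''}$ is either the scalar $c_{e'e''}$ or the matrix $\sum_ec_{e'ee''}K_e$.

By (5), the block matrix $(V_{e'}^*V_{f'})$ is, up to $o(1)$, a projection times the $n'$-th tensor power of $\gamma(\tau(K_e^TK_f))_{e,f}$, with at most one extra factor $\gamma$. By admissibility, the row operator $(V_{e'})$ has norm $O(\gamma^{n'/2})$. Likewise $(V'_{e''})$ has norm $O(\gamma^{n''/2})$. The block matrix $(C_{e'e''})$ has squared norm at most
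$$\sum_{e',e''}\|C_{e'e''}\|^2\le\Big(1+\sum_e\|K_e\|^2\Big)\|c\|_2^2.$$
The constants do not depend on $n$. Summing over the $2n+1$ cuts finishes the proof. ∎

### A.2 Guessing an oracle iteration

Let $Q$ be resonant, with $\mathcal K_{\mathcal E}(Q)\succeq\rho Q$ and $\rho>\gamma$. Writing $+$ for the pseudoinverse, put
$$A_0=Q^{1/2},\qquad T_e=A_0M_e^T\,\mathcal K_{\mathcal E}(Q)^+A_0.$$
The range of $Q$ lies in that of $\mathcal K_{\mathcal E}(Q)$, so
$$\sum_eM_eA_0T_e=A_0,\qquad \sum_eT_e^TT_e=A_0\,\mathcal K_{\mathcal E}(Q)^+A_0\preceq\rho^{-1}I.\tag{7}$$

The *oracle iteration* $(\bar b^n,\bar z^n)$ is (3), started from $\bar b^0=YA_0$ and $\bar z^0=0$, with
$$f_t(b)=\sum_eK_e\,b\,T_e,\qquad D_t=\gamma\sum_e\tau(K_e)T_e.$$
Comparing with (4) gives
$$\bar b^n=\sum_{e_1,\dots,e_n}B[K_{e_1},\dots,K_{e_n}]\;YA_0T_{e_1}\cdots T_{e_n}.\tag{8}$$
By Lemma 1(ii) and (7), the signal is preserved:
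$$Y^T\bar b^n/N\to M(I)A_0\ne0\quad\text{for every }n.\tag{9}$$

By (7) again, $\sum\|T_{e_1}\cdots T_{e_n}\|_F^2\le r\rho^{-n}$. Also $\bar z^n=\bar b^n+\sum_eK_e\bar b^{n-1}T_e$. Let $Y_\alpha$ denote the columns of $Y$. By (8) and Lemma 1(iii), column $\beta$ of $(\bar b^n,\bar z^n)$ equals $\sum_\alpha P_{\alpha\beta}Y_\alpha$, where $P_{\alpha\beta}\in\mathcal P$ and, with probability tending to one,
$$\|P_{\alpha\beta}^\circ\|\le\varepsilon_n:=C_1\,n\,(\gamma/\rho)^{n/2}.\tag{10}$$
The constant $C_1$ does not depend on $n$, so $\varepsilon_n\to0$.

**Lemma 2.** *For every $\varepsilon>0$ and all sufficiently large $n$, there are a rational symmetric $P$, an integer $L$ and a finite set of rational pairs $(C,C')$ with the following property. With probability tending to one, Steps 1 and 2 with one of these pairs give*
$$\|(b^0,z^0)-(\bar b^n,\bar z^n)\|_F\le\varepsilon\sqrt N.$$

*Proof.* Let $\tilde P=\sum_{\alpha,\beta}P_{\alpha\beta}P_{\alpha\beta}^T$, and let $L$ bound the rank of $\tilde P-\tilde P^\circ$. By (10) and Weyl's inequality, $\lambda_{L+1}(\tilde P)\le2r^2\varepsilon_n^2$.

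Choose a rational symmetric $P$ with $\|P-\tilde P\|\le\varepsilon_n^2$ with probability tending to one. Let $\Pi=I-V_LV_L^T$. Then
$$\|\Pi P_{\alpha\beta}\|^2\le\lambda_{\max}(\Pi\tilde P\Pi)\le(2r^2+2)\,\varepsilon_n^2.$$
Hence $\|\Pi(\bar b^n,\bar z^n)\|_F=O(\varepsilon_n\sqrt N)$, with a constant independent of $n$.

For fixed $n$, the coordinates $V_L^T(\bar b^n,\bar z^n)/\sqrt N$ lie in a bounded subset of $\mathbb R^{L\times2r}$ with probability tending to one. Take a finite rational $\varepsilon/2$-net of that set. ∎

### A.3 Proof of Theorem 1

**Selection.** The columns of $X_{\rm val}$ are independent of $X$ and of each other. If there are $F'$ of them, each has law $\mathcal N(0,(I+YY^T/N)/F')$. For a unit vector $v$ computed from the graph and $X$, conditionally on $X$,
$$\|X_{\rm val}^Tv\|^2\overset d=\big(1+\|Y^Tv\|^2/N\big)\,\chi^2_{F'}/F'.$$
Take a union bound over orthonormal bases of the $\lceil\log N\rceil$ candidates. It shows that the score in Step 4 equals $\mathrm{ov}(\mathcal V)+o_P(1)$ uniformly. Every fixed setting is eventually tried and finishes in time. So, up to $o_P(1)$, the algorithm does at least as well as the best member of any fixed finite set of settings.

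**(a)** Apply Lemma 2 with $\varepsilon$ small and $n$ fixed. Take $J=0$ and $f_0$ the identity. By (9), one candidate has a column $b$ with $\|Y^Tb\|/N$ bounded below and $\|b\|/\sqrt N$ bounded above. Its overlap is therefore bounded below.

**(c)** Call a filter *null* if $\tau(K^TK)=0$. Every null filter has $M(K)=0$. Otherwise one of $K\pm K^T$ would be null with a nonzero normal matrix $M$. All its multiples would be admissible, giving $\mathrm{Res}=\infty$.

Expand $P\in\mathcal P$ in words. The filters that occur lie in a finite-dimensional space closed under transposition. This space is spanned by null filters and an orthonormal family $\mathcal E$ of symmetric or antisymmetric filters.

By Lemma 1, words containing a null filter contribute to neither $\tau(P^TP)$ nor $M(P)$. Let $c^{(n)}$ be the coefficient vector of the remaining words of length $n$. Then
$$\tau(P^TP)=\sum_n\gamma^n\|c^{(n)}\|_2^2,\qquad M(P)=\sum_n\sum_{e}c^{(n)}_{e}\,M_{e_{n+1}}\cdots M_{e_1}.$$
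Since $M_e^T=\pm M_e$, the map $\mathcal K_{\mathcal E}$ is self-adjoint for the Frobenius inner product. Hence
$$\sum_e\|M_{e_{n+1}}\cdots M_{e_1}\|_F^2=\operatorname{Tr}\mathcal K_{\mathcal E}^{n+1}(I)\le r(\gamma\,\mathrm{Res})^{n+1}.$$
Cauchy–Schwarz now gives
$$\|M(P)\|_F^2\le\frac{r\gamma\,\mathrm{Res}}{1-\mathrm{Res}}\;\tau(P^TP).$$
Apply this to $g(P)$, for symmetric $P$ and a real polynomial $g$. Since $|\operatorname{Tr}M|\le\sqrt r\,\|M\|_F$,
$$\Big(\int g\,d\nu_P\Big)^2\le\frac{r^2\gamma\,\mathrm{Res}}{1-\mathrm{Res}}\int g^2\,d\omega_P.$$
Both measures have compact support, so polynomials are dense in $L^2(\omega_P+\nu_P)$. Let $g\to\mathbf 1_E$.

**(b)** Suppose $\mathrm{Res}\le1$. Replacing $Y$ by $tY$ with $0<t<1$ multiplies Res by $t^4$ and leaves $\omega_P$ unchanged. By (c), the new label measure is supported on $\operatorname{supp}\omega_P$. By Lemma 1(ii) its moments are polynomials in $t$. Letting $t\uparrow1$ shows that $\nu_P$ is supported there too.

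Suppose $\mathrm{Res}>1$. By (9), there is $c>0$, independent of $n$, such that $\lim\|P_{\alpha\beta}Y_\alpha\|^2/N\ge c$ for some $\alpha,\beta$. Put $P=P_{\alpha\beta}^TP_{\alpha\beta}$. Then $\int x\,d\nu_P\ge c$, while (10) gives $\operatorname{supp}\omega_P\subset[0,\varepsilon_n^2]$. The total mass of $\nu_P$ is $\operatorname{Tr}M(I)$. For large $n$, it must therefore have mass above $\varepsilon_n^2$. ∎

### A.4 Proof of Theorem 2

**State evolution.** We use the theorem of Berthier, Montanari and Nguyen (2020, Theorem 1), in the matrix-valued form of Gerbelot and Berthier (2023). Memory is included by stacking iterates.

Let $b^0$ be a fixed linear function of $Y$ plus independent Gaussian noise, possibly zero. Let the $f_t$ be local maps and the $h_t$ row-wise maps of the same smoothness. Consider
$$m^t=f_t(b^0,\dots,b^t),\qquad a^{t+1}=X^Tm^t-\sum_{s=1}^tw^sD_{ts},$$
$$w^{t+1}=h_{t+1}(a^1,\dots,a^{t+1}),\qquad b^{t+1}=Xw^{t+1}-\sum_{s=0}^tm^sD'_{ts}.$$
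The Onsager matrices $D_{ts}$ and $D'_{ts}$ are the limits of $F^{-1}\sum_i\mathbb E\,\partial m_i^t/\partial b_i^s$ and $F^{-1}\sum_j\mathbb E\,\partial w_j^{t+1}/\partial a_j^{s+1}$.

Stack $m=(m^0,\dots,m^t)$, and stack $a,w,b$ over the indices $1,\dots,t+1$. Uniformly pseudo-Lipschitz test functions then have the same limits as under
$$a=\sqrt\gamma\,U\,\mathbb E[ym^T]+G\,(\gamma\,\mathbb E[mm^T])^{1/2},\qquad b=\gamma^{-1/2}\,Y\,\mathbb E[uw^T]+G'\,\mathbb E[ww^T]^{1/2}.\tag{11}$$
Here $G,G'$ are standard Gaussian and independent of $(Y,U,b^0)$. All expectations are limiting row averages under this recursively defined law. They exist by local convergence.

The cited theorems concern $W$. We apply them with the signal terms of (11) absorbed into $f_t$ and $h_t$. Since $\|W\|=O_P(1)$ and the maps are Lipschitz, induction shows that the iterations with $W$ and with $X$ differ by $o_P(\sqrt N)$. Singular covariances are handled by adding small independent noise to each map and letting it vanish.

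In particular, take $w^t=a^t$ and $z^t=Xw^t$, with $z^0=0$, and let $f_t$ depend only on $b^t$. We obtain (3), and $b^t$ behaves as $YA_t+G\Sigma_t^{1/2}$, where
$$A_{t+1}=\mathbb E[y\,(m^t)^T],\qquad\Sigma_{t+1}=\gamma\big(A_{t+1}^TA_{t+1}+\mathbb E[m^t(m^t)^T]\big).\tag{12}$$
This observation is equivalent to the one in Section 2.3 with $S=A_t\Sigma_t^+A_t^T$.

**Monotonicity.** Each $\Phi_R$ is continuous. By data processing it increases with $S$ and with $R$ in the semidefinite order. So if $S_R\uparrow S$, then $\Phi_R(S_R)\uparrow\Phi(S)$ and $\Phi(S_R)\uparrow\Phi(S)$. Since $x/(1+x)$ is operator monotone, the same holds for $\Gamma$ and for its analogue $\Gamma_R$ built from $\Phi_R$.

Linear regression is no better than conditional expectation. Hence every local map $m$ of observations of strength $S$ satisfies
$$\mathbb E[ym^T]\;\mathbb E[mm^T]^+\;\mathbb E[my^T]\preceq\Phi(S).\tag{13}$$

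**(a)** Run the oracle iteration with $Q\succ0$. By (7) and (12), $A_n=A_0$ for all $n$. Moreover $\Sigma_0=0$ and
$$\Sigma_{n+1}=\Sigma_1+\gamma\sum_{e,f}\tau(K_e^TK_f)\,T_e^T\Sigma_nT_f,\qquad \Sigma_1\succeq\gamma Q.$$
The linear part is a positive map that sends $I$ to at most $(\gamma/\rho)I$. Thus $\Sigma_n$ converges to some $\Sigma_\infty\succ0$, and $S_0=A_0\Sigma_\infty^{-1}A_0\succ0$.

Fix $\eta>0$. Since $S_0\succeq\varepsilon I$ for small $\varepsilon$, monotonicity gives $J$ and $R$ with
$$\operatorname{Tr}\Phi_R(\Gamma_R^J(S_0))\ge q_*-\eta.$$
Start (12) from $(A_0,\Sigma_\infty)$. For $t=0,\dots,J$, let $f_t$ be the posterior mean on $R$-balls for the current parameters. These are bounded local maps. They satisfy
$$\mathbb E[y(m^t)^T]=\mathbb E[m^t(m^t)^T]=\Phi_R(S_t)\succ0,$$
so (12) gives $S_{t+1}=\Gamma_R(S_t)$. The corresponding overlap of $m^J$ is $\operatorname{Tr}\Phi_R(S_J)$.

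Now apply these same maps after $n$ oracle steps, with the Onsager matrices of the combined iteration. The recursion (12) is continuous in $\Sigma_n$. For large $n$, the limiting overlap is therefore at least $q_*-2\eta$, and the limiting Gram matrix of the output is bounded below.

The Onsager matrices and the limits of $\|(\bar b^n,\bar z^n)\|_F/\sqrt N$ are bounded uniformly in $n$. On the event that $\|X\|$ is bounded, the map $(\bar b^n,\bar z^n)\mapsto m^J$ is thus Lipschitz with a constant independent of $n$ and $N$.

We make three replacements:

- We replace $(\bar b^n,\bar z^n)$ by the guess from Lemma 2.
- We replace the Onsager matrices by nearby rational ones.
- We replace each $f_t$ by a rational piecewise linear map whose error at local input $x$ is at most $\varepsilon(1+\|x\|)$.

Choose the tolerances small and then $n$ large. These changes then cost at most $\eta$ in overlap. They leave a fixed finite set of settings, so the selection argument of A.3 gives overlap at least $q_*-3\eta-o_P(1)$. Since $\eta$ was arbitrary, (a) follows.

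**(b)** We first construct a barrier. Apply the map $m=\sum_eK_ebT_e$ to $b=\sqrt\varepsilon\,YA_0+G$. By (7),
$$\mathbb E[ym^T]=\sqrt\varepsilon A_0,\qquad \mathbb E[mm^T]\preceq(\rho^{-1}+O(\varepsilon))I.$$
So (13) gives $\Phi(\varepsilon Q)\succeq(\rho-O(\varepsilon))\,\varepsilon Q$. As $\rho>\gamma$, we get $\Gamma(\varepsilon Q)\succeq\varepsilon Q$ for small $\varepsilon$.

Take $\gamma'<\gamma$ and put $\Gamma'=(\gamma/\gamma')\Gamma$. The iterates $(\Gamma')^t(\varepsilon Q)$ increase and are bounded by $I/\gamma'$. Their limit $S'\succ0$ satisfies $\Gamma'(S')=S'$. By the definition of $q_*(\gamma')$ and continuity at $\gamma$, we can choose $\gamma'$ and then $\varepsilon$ so that $\operatorname{Tr}\Phi(S')\le q_*(\gamma)+\eta$. For small $\delta$,
$$\delta I+\Gamma(S')=\delta I+(\gamma'/\gamma)S'\preceq S'.\tag{14}$$

Consider a network with hint $\delta$. Each product $X^Tm^t$ or $Xw^{t+1}$ equals $a^{t+1}$ or $b^{t+1}$ plus Onsager terms. These terms are row-wise or local functions of earlier iterates on the same side. By induction, the network is therefore an instance of the iteration above.

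We claim that its node observations $(b^0,\dots,b^t)$ always have strength at most $S'$. This holds for $t=0$ by (14). Suppose it holds at time $t$.

By (11) and (13), the feature vectors $a$ are Gaussian observations of the rows $u\sim\mathcal N(0,I)$ of $U$, with strength at most $\Phi(S')$. Any row-wise function $w$ of them satisfies
$$\mathbb E[uw^T]\;\mathbb E[ww^T]^+\;\mathbb E[wu^T]\preceq\Phi(S')\,(I+\Phi(S'))^{-1}.$$
By (11), $(b^1,\dots,b^{t+1})$ has strength at most $\Gamma(S')$. The independent hint adds $\delta I$, so (14) proves the claim.

By (13), the limiting overlap of the output is at most $\operatorname{Tr}\Phi(S')\le q_*(\gamma)+\eta$. ∎

### A.5 Proof of Corollary 3

The labeled graph converges locally in probability to a Poisson($d$) Galton–Watson tree. Given the tree, the classes form a stationary Markov chain with transition matrix $\Omega\Delta^2/d$. Put $\Psi=\Delta\Theta$ and $M_\ell=\Psi^T\Lambda^\ell\Psi$. For $j$ at distance $\ell$ from the root $o$,
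$$\mathbb E[y_oy_j^T\mid\text{tree}]=d^{-\ell/2}M_\ell.$$

On local filters, $\tau(K^TK')=\mathbb E\sum_jK_{oj}K'_{oj}$. The kernels $\phi_\ell=d^{-\ell/2}\mathbf 1\{\operatorname{dist}(o,j)=\ell\}$ are orthonormal for this inner product, and
$$M(K)=\sum_\ell\langle K,\phi_\ell\rangle M_\ell.$$
For an admissible family, the matrix $(\langle K_e,\phi_\ell\rangle)_{e,\ell}$ is a contraction. Hence $\mathcal K_{\mathcal E}(Q)\preceq\sum_\ell M_\ell QM_\ell$ for $Q\succeq0$.

Conversely, compute $\phi_0,\dots,\phi_n$ in the graph truncated at degree $R$. They form an admissible family, and their matrices $M$ tend to $M_0,\dots,M_n$ as $R\to\infty$. Therefore
$$\gamma\,\mathrm{Res}=\lim_{n\to\infty}\operatorname{spr}\Big(\sum_{\ell\le n}M_\ell\otimes M_\ell\Big).$$

If $\|\Lambda\|<1$, the sum converges to
$$(\Psi\otimes\Psi)^T(I-\Lambda\otimes\Lambda)^{-1}(\Psi\otimes\Psi).$$
Since $H=\Psi\Psi^T$, its norm is at most $\gamma$ exactly when $\gamma^{-1}H\otimes H\preceq I-\Lambda\otimes\Lambda$. This proves the equivalence in this case.

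If $\|\Lambda\|\ge1$ and $r=k-1$, then $\Psi$ maps onto $\sqrt\pi^{\perp}$, which contains the range of $\Lambda$. So $\sum_\ell\|M_\ell\|_F^2=\infty$ and $\mathrm{Res}=\infty$. Let $x$ be a unit eigenvector of $\Lambda$ whose eigenvalue has modulus at least one. Then $x^THx>0$, and testing on $x\otimes x$ shows that $\lambda_{\max}(\Lambda\otimes\Lambda+\gamma^{-1}H\otimes H)>1$.

Weak recovery follows from Theorem 1(a). ∎
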